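# Adversarial Online Control Without Identification: The Cost of Transposing an Unknown Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of an unknown stable linear system with bounded inputs, adversarial disturbances and adversarial convex costs. We show that the difficulty is governed by the cost of simulating the *transpose* of the plant with experiments on the plant itself. For prior knowledge given by any linear structure and matrix norm bound, this transposition cost determines the minimax regret whenever it is at least $T^{2/3}$. The characterization holds in every dimension, up to logarithms and factors polynomial in the memory length and the Frobenius norm of the reference controllers. With $m$ inputs and no structure, the minimax regret is $\min\{T,(mT)^{2/3}\}$. For reciprocal systems it is $T^{2/3}$, whatever the numbers of inputs, outputs and states. Yet such systems cannot be identified from $m/4$ samples, even clean ones, and certainty-equivalent control from those samples has linear regret. Our algorithm uses output feedback and one perturbed trajectory, and it estimates neither the plant nor the disturbance.

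## 1 Introduction

Direct data-driven control promises to act on measurements without first identifying the plant. It has been hard to show that this saves anything. A trajectory that meets the excitation hypothesis of the Fundamental Lemma [2] already determines the input-output behavior. There are data sets that suffice for stabilization but not for identification [3], while in stochastic LQR model-based methods can need far fewer samples than standard model-free ones [4].

Adversarial online control gives the question a precise form. A learner steers a system for $T$ steps under arbitrary bounded disturbances and changing convex costs. Its regret is its excess cost over the best reference controller in hindsight. Experiments are charged at their cost, so an algorithm that needs less information should have smaller regret.

For known systems the regret is of order $\sqrt T$ [5], and Xu [6] has recently characterized it for general policy classes. For unknown systems, $\tilde{\mathcal O}(\sqrt T)$ is attainable with strongly convex costs [7] or stochastic disturbances [8]. In the general case, Hazan, Kakade and Singh [9] and Simchowitz, Singh and Hazan [10] obtain $\tilde{\mathcal O}(T^{2/3})$ by identifying the system first. Liu and Chen [1] propose a data-driven method with this rate. It builds Hankel matrices from an estimated clean trajectory and requires restarts. Their estimate still passes through the whole input-output map, and all three bounds grow polynomially with the dimensions. In stochastic LQR the state dimension can be removed, but without structure the input dimension cannot [11]. This leaves the following question.

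*Can an unknown linear system be cheaper to control against an adversary than to identify, and what decides the price?*

We answer both parts. First, we show that the learner needs the plant $G$ only through products $G^\top g$ with cost gradients $g$. Second, we obtain these products from short experiments within a single trajectory, the regime that [1] leaves open for data-driven schemes. Third, we prove that no algorithm can avoid the cost of the best such experiment (Theorem 2). With $m$ inputs, and up to the factors named in the abstract, this gives the following rates.

| Prior knowledge | Minimax regret |
|---|---|
| None | $\min\{T,(mT)^{2/3}\}$ |
| The plant is reciprocal | $T^{2/3}$ |
| Each output depends on at most $k$ specified past input values | $\min\{T,(kT)^{2/3}\}$ |
| A clean trajectory whose input Hankel matrix has corank $k\ge1$ | $\min\{T,(kT)^{2/3}\}$ |

In the second row, control succeeds even when identification is impossible (Theorem 3). To our knowledge, both the characterization and this separation are new.

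Several ingredients have earlier sources. Measuring a gradient or an adjoint on the plant itself is a known technique in iterative feedback tuning, gain estimation and iterative learning control [12, 13, 14]. The need for adjoint access is studied in operator learning [15]. Our update resembles the filtered-U algorithm of active noise control [16], and it handles saturation by the constraint reduction of Cutkosky and Orabona [17]. The lower bound uses the duality between linear estimators and Gaussian priors, as in Juditsky and Nemirovski [18]. Its exponent $2/3$ comes from the multi-scale random walk of Dekel, Ding, Koren and Peres [19].

Section 2 states the problem, and Section 3 treats the case of an accurate nominal model. Section 4 presents the main algorithm, which Section 5 analyzes. Section 6 derives the table and the separation, and Section 7 concludes.

*Notations.* We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors. The projection onto the unit ball is $\operatorname{sat}(x)=x/\max\{1,\|x\|\}$. We set $\nu(x)=x/\|x\|$ if $\|x\|>1$ and $\nu(x)=0$ otherwise. The symbol $\lesssim$ hides an absolute constant. All signals vanish for $t\le0$.

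## 2 Problem Formulation and Preliminaries

### 2.1 Problem Formulation

Consider a linear system $(A,B,C)$ of any order, with input $u_t\in\mathbb R^m$, output $y_t\in\mathbb R^p$, and additive process and measurement disturbances. With $G_i=CA^{i-1}B$, its output is

$$y_t=\sum_{i\ge1}G_iu_{t-i}+\mathbf w_t .$$

Here $\mathbf w_t$ is the output under zero input, called the accumulated disturbance in [1] and Nature's $y$ in [10]. Fix a memory length $L\le T/2$, and put

$$d=mL,\qquad G=[G_1\ \cdots\ G_L],\qquad \mathbf u_t=(u_{t-1},\dots,u_{t-L}),\qquad \bar u_t=(u_t,\mathbf u_t).$$

At each time $t=1,\dots,T$, the learner observes $y_t$ and a reference signal $r_t$ of dimension at least $L$. It then chooses $u_t$ with $\|u_t\|\le1$, and the cost $c_t(y_t,\bar u_t)$ is revealed.

**Assumption 1.** We have $\sum_{i>L}\|G_i\|\le1/T$ and $G=G^0+\Delta$. The nominal model $G^0$ is known, with $\|G^0\|\le1$, and may be zero. The matrix $\Delta$ lies in a known uncertainty set $\mathcal K$, as defined in Section 2.2.

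**Assumption 2.** The sequences $\mathbf w_t$ and $r_t$ are fixed in advance, with $\|\mathbf w_t\|\le1$ and $\|r_t\|\le1$.

**Assumption 3.** Each $c_t$ is convex and 1-Lipschitz. It may be chosen in response to the history.

For an exponentially stable system one can take $L=\mathcal O(\log T)$. The unit bounds are a choice of scale. As in [10], costs may involve recent inputs, which allows penalties on the rate of change. Assumption 1 gives

$$y_t=G\mathbf u_t+\zeta_t+\mathbf w_t,\qquad \zeta_t=\sum_{i>L}G_iu_{t-i},\qquad\|\zeta_t\|\le1/T. \tag{1}$$

The reference policies are the accumulated disturbance action controllers (ADAC) of [1], with a feedforward term added.

**Definition 2.1.** Let $\phi_t=(r_t,\mathbf w_t,\dots,\mathbf w_{t-L+1})$. The policy $M$ plays $u^M_t=M\phi_t$ and produces outputs $y^M_t$. For $D\ge1$, let $\mathbb M$ consist of all $M$ with $\|M\|_F\le D$ and $\|u_t^M\|\le1$ for all $t\le T$. Define

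$$\varrho^M_t=c_t(y_t,\bar u_t)-c_t(y^M_t,\bar u^M_t),\qquad \mathtt{rgt}_T=\max_{M\in\mathbb M}\sum_{t=1}^T\varrho_t^M .$$

The minimax regret $R^*_T(\mathcal K)$ is the infimum over randomized learners of the supremum of $\mathbb E\,\mathtt{rgt}_T$ over instances satisfying Assumptions 1–3.

We use the Frobenius norm so that any dependence on dimension comes from not knowing the plant. An operator-norm ball already forces regret of order $\sqrt{mT}$ for a known plant with $p=m\le T$. To see this, let $\mathbf w_t$ cycle through the coordinate vectors, take $c_t=\pm\langle\mathbf w_t,u_t\rangle$ with random signs, and compare with diagonal sign matrices.

### 2.2 Non-Parametric Description of Prior Knowledge

**Definition 2.2.** An *uncertainty set of size $\ell$* is a set

$$\mathcal K=\{\Delta\in\mathcal V:\ \|\mathcal L(\Delta)\|\le1\}.$$

Here $\mathcal V$ is a subspace of $\mathbb R^{p\times d}$, and $\mathcal L$ is a linear map from $\mathcal V$ to matrices with at most $\ell$ rows and $\ell$ columns, such that $\|\mathcal L(\Delta)\|\ge\|\Delta\|$.

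The subspace can express symmetry, sparsity or agreement with clean data. The map $\mathcal L$ can express gain bounds, decay of the impulse response or agreement with noisy data. Several bounds are combined by making $\mathcal L$ block diagonal.

## 3 Simplified Setting: Control with an Accurate Nominal Model

We first treat the case where $\mathcal K$ is small. It shows where knowledge of the plant is used. The proofs are in Appendix B.

### 3.1 Removing the Accumulated Disturbance

To run an ADAC one must reconstruct $\mathbf w_t$, which takes a model. To compete with an ADAC one need not, because its input is nearly linear in the learner's own data

$$z_t=(r_t,\ y_t,\mathbf u_t,\ \dots,\ y_{t-L+1},\mathbf u_{t-L+1}).$$

**Lemma 3.1.** We have $\|z_t\|\le5L$. For each $M\in\mathbb M$ there is a matrix $K^M$ with $\|K^M\|_F\le3D$ such that, whatever the learner plays,
$$\|K^Mz_t-u^M_t\|\le D\sqrt L/T\quad\text{for all }t.$$

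Let $(g_t,h_t)$ be a subgradient of $c_t$ at $(y_t,\bar u_t)$, and put $\gamma_t=h_t+(0,G^\top g_t)$.

**Lemma 3.2.** We have $\|\gamma_t\|\le3$. For each $M\in\mathbb M$,
$$\|\bar u_t-\bar u_t^M\|\le3\sqrt L,\qquad \varrho_t^M\le6\sqrt L,\qquad \varrho^M_t\le\langle\gamma_t,\bar u_t-\bar u^M_t\rangle+2/T .$$

Thus the plant is needed only for the vector $G^\top g_t$.

### 3.2 Algorithm with a Nominal Model

The learner plays $u_t=\operatorname{sat}(\tilde u_t)$, where $\tilde u_t$ is a linear function of $z_t$. For $\psi=(\psi_0,\dots,\psi_L)$ with blocks in $\mathbb R^m$, define

$$\nabla_t(\psi)=\sum_{i=0}^L\big(\psi_i+\|\psi_i\|\,\nu(\tilde u_{t-i})\big)z_{t-i}^\top .$$

**Lemma 3.3.** We have $\|\nabla_t(\psi)\|_F\le15L^{3/2}\|\psi\|$. Suppose that $u_{t-i}=\operatorname{sat}(\tilde u_{t-i})$ and $\tilde u_{t-i}=K_{(i)}z_{t-i}$, with $\|K_{(i)}-K\|_F\le\mu$ for $0\le i\le L$. Then, for all $\psi$ and all $M\in\mathbb M$,
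$$\langle\psi,\bar u_t-\bar u_t^M\rangle\le\langle\nabla_t(\psi),K-K^M\rangle+\big(15L^{3/2}\mu+3LD/T\big)\|\psi\| .$$

> **Algorithm 1 (control with a nominal model).** Set $K_1=0$ and $\eta=D/(L^2\sqrt T)$. At each time $t$:
>
> 1. Play $u_t=\operatorname{sat}(\tilde u_t)$ with $\tilde u_t=K_tz_t$.
> 2. Set $K_{t+1}=K_t-\eta\nabla_t\big(h_t+(0,G^{0\top}g_t)\big)$.

### 3.3 Regret Guarantees

**Theorem 1.** Under Assumptions 1–3, Algorithm 1 satisfies
$$\mathtt{rgt}_T\lesssim DL^2\sqrt T+\sqrt L\,T\max_{\Delta\in\mathcal K}\|\Delta\| .$$
Moreover, $R^*_T(\mathcal K)\ge\sqrt{T/2}$ for every $\mathcal K$.

Rates of this form are known for methods that reconstruct the disturbance [10]. We will need the fact that Algorithm 1 does not reconstruct it.

## 4 Data-Driven Online Control by Probing

When $\mathcal K$ is large, the term $\Delta^\top g_t$ must be measured. The plant only returns products $\Delta a$, so the transpose has to be simulated.

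### 4.1 Estimation of a Transposed Product

**Definition 4.1.** A *probe* $P$ consists of pairwise orthogonal vectors $a_1,\dots,a_d\in\mathbb R^d$ with $\sum_j\|a_j\|^2\le1$, together with matrices $F_1,\dots,F_d\in\mathbb R^{d\times p}$. Some of these may be zero. Its bias at $g\in\mathbb R^p$ and its noise gain are

$$b(P,g)=\max_{\Delta\in\mathcal K}\Big\|\sum_jF_j\Delta a_j-\Delta^\top g\Big\|,\qquad v(P)=\Big\|\sum_jF_j^\top F_j\Big\| .$$

The *transposition cost* of $\mathcal K$ is

$$\Psi_T(\mathcal K)=\sup_{\|g\|=1}\ \inf_P\ \big\{T\,b(P,g)+v(P)^{1/3}T^{2/3}\big\}. \tag{2}$$

The order of the quantifiers matters. The probe may depend on $g$, whereas an identification experiment must serve every $g$ at once. For example, if $L=1$ and every $\Delta\in\mathcal K$ is symmetric, then $a_1=g$ and $F_1=I$ give $b=0$ and $v=1$ in any dimension.

A whole probe can be carried out in one experiment. Draw independent uniform signs $\sigma_j$ and set

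$$a=\sum_j\sigma_ja_j,\qquad F=\sum_j\sigma_jF_j . \tag{3}$$

**Lemma 4.1.** We have $\|a\|\le1$. For fixed $\Delta\in\mathcal K$ and $\|\omega\|\le2$, the vector $X=F(\Delta a+\omega)$ satisfies
$$\mathbb EX=\sum_jF_j\Delta a_j,\qquad \mathbb E\|X-\mathbb EX\|^2\le6v(P).$$

### 4.2 Algorithm Design

For $b\le1$, a *$(b,v)$-library* is a measurable choice of probes $P(g)$, $\|g\|\le1$, with $b(P(g),g)\le b$ and $v(P(g))\le v$. Section 6 gives explicit libraries.

> **Algorithm 2 (control by probing).** Given a $(b,v)$-library, set $K_1=0$ and
> $$n=\min\{T,(D^2(1+v)T^2)^{1/3}\},\quad T_0=\lceil T/n\rceil,\quad\tau=4\sqrt{(1+v)n},\quad\eta=\frac{D}{L^{3/2}\tau}.$$
> Run the following epochs $k=1,2,\dots$ until time $T$.
>
> 1. For $L+T_0$ steps, play $u_t=\operatorname{sat}(\tilde u_t)$ with $\tilde u_t=K_kz_t$. Call the last $T_0$ of these steps *scored*.
> 2. Draw $t_k$ uniformly from these scored steps. Draw $(a,F)$ from $P(g_{t_k})$ as in (3).
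> 3. During the next $L$ steps, play the blocks of $a$ from last to first, so that the input window becomes $a$. Let $y$ be the next output.
> 4. Form $\hat\gamma_k=h_{t_k}+\big(0,\ G^{0\top}g_{t_k}+F(y-G^0a)\big)$ and $\psi_k=\tau\operatorname{sat}(\hat\gamma_k/\tau)$.
> 5. Set $K_{k+1}=K_k-\eta\nabla_{t_k}(\psi_k)$.

The system is never restarted. Each probe yields one update, of rank at most $L+1$, and no estimate of the plant is accumulated.

## 5 Theoretical Analysis

The following is our main result.

**Theorem 2.** Let Assumptions 1–3 hold.

(a) For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 2 satisfies
$$\mathtt{rgt}_T\lesssim L^{3/2}\Big(bT+D^{2/3}(1+v)^{1/3}T^{2/3}\Big)\log(e/\delta).$$

(b) For every uncertainty set $\mathcal K$ of size $\ell$ and every nominal model,
$$\frac{\Psi_T(\mathcal K)}{864\,L\log_2(2\ell T)}\ \le\ R_T^*(\mathcal K)\ \lesssim\ L^{3/2}D^{2/3}\big(\Psi_T(\mathcal K)+T^{2/3}\big).$$

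The horizon need not be large compared with the dimensions. The term $T^{2/3}$ is absorbed whenever $\mathcal K$ contains a rank-one matrix of norm at least $T^{-1/3}$, by Lemma 6.1 below.

For the upper bound, we show that one probe per epoch can replace all the gradients of that epoch. For the lower bound, duality turns the absence of a good probe into a Gaussian prior that defeats every adaptive experiment. We then choose the disturbance so that the learner gains information only by changing its input, and we charge for each change. Appendices C and D contain the proofs of the lemmas.

### 5.1 Regret on the Scored Steps

**Lemma 5.1.** Suppose that $n<T$, and let $\mathcal I$ be the set of scored steps of the complete epochs. With probability at least $1-\delta$, simultaneously for all $M\in\mathbb M$,
$$\sum_{t\in\mathcal I}\langle\gamma_t,\bar u_t-\bar u_t^M\rangle\lesssim\sqrt L\,bT+L^{3/2}n\log(e/\delta).$$

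### 5.2 A Least Favorable Prior

In this subsection $n$ is any real number with $0<n<\Psi_T(\mathcal K)/2$.

**Lemma 5.2.** There are a unit vector $g$, a matrix $\Omega\succ0$ with $\operatorname{tr}\Omega\le2$, and a centered Gaussian matrix $\Delta'\in\mathcal V$ with the following properties.

(i) $\mathbb E\,\mathcal L(\Delta')\mathcal L(\Delta')^\top\preceq I$ and $\mathbb E\,\mathcal L(\Delta')^\top\mathcal L(\Delta')\preceq I$.

(ii) The number $\beta=(\mathbb E\|\Delta'^\top g\|^2)^{1/2}$ satisfies $n/T\le\beta\le1$.

(iii) Suppose one observes $\Delta'q_t+\xi_t$ for $t\le T$, with independent noises $\xi_t\sim\mathcal N(0,\Omega)$. Each $q_t$ may depend on earlier observations and an independent random seed. If $\mathcal D$ consists of the seed and all observations, then
$$\mathbb E\big\|\mathbb E[\Delta'^\top g\mid\mathcal D]\big\|^2\le\frac{\beta^2}{n}\,\mathbb E\sum_t\|q_t\|^2 .$$

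**Lemma 5.3.** Every learner has worst-case expected regret at least $n/\big(432L\log_2(2\ell T)\big)$.

### 5.3 Regret Decomposition and Final Result

*Proof of Theorem 2.* (a) If $n=T$, the claim follows from $\varrho_t^M\le6\sqrt L$. Otherwise $n=(D^2(1+v)T^2)^{1/3}\ge T^{2/3}$, and there are at most $n$ complete epochs. The number of steps outside $\mathcal I$ is at most $2Ln+T_0+2L\le6Ln$. Lemma 3.2 gives
$$\sum_t\varrho_t^M\le36L^{3/2}n+2+\sum_{t\in\mathcal I}\langle\gamma_t,\bar u_t-\bar u_t^M\rangle ,$$
and Lemma 5.1 proves (a).

(b) The lower bound is trivial if $\Psi_T(\mathcal K)=0$. Otherwise let $n\uparrow\Psi_T(\mathcal K)/2$ in Lemma 5.3.

For the upper bound, fix $\Psi'>\Psi_T(\mathcal K)$. We claim there is a library with $b=\min\{1,\Psi'/T\}$ and $v=\Psi'^3/T^2$. If $\Psi'\ge T$, the zero probe will do. Otherwise choose nearly optimal probes in (2) on a fine finite net of the unit sphere. For $g\neq0$, take the probe of a net point nearest to $g/\|g\|$ and multiply its matrices $F_j$ by $\|g\|$. For $g=0$, take the zero probe. The claim follows because $b(P,\cdot)$ is 1-Lipschitz.

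Algorithm 2 does not depend on $\delta$, so (a) integrates to a bound in expectation. Now let $\Psi'\downarrow\Psi_T(\mathcal K)$. ∎

## 6 Data-Driven Control with Structure and Recorded Data

In this section, $\asymp$ denotes equality up to factors polynomial in $L$, $D$ and $\log(mpT)$. The upper bounds do not involve $\log(mp)$. All the lower bounds on $\Psi_T$ come from one test. The proofs are in Appendix E.

**Lemma 6.1.** Let $g$ be a unit vector, let $f_1,\dots,f_k$ be orthonormal, and suppose that $s\,gf_i^\top\in\mathcal K$ for all $i$, where $s>0$. Then every probe satisfies $b(P,g)\ge s/2$ or $v(P)\ge k^2/4$. Consequently,
$$\Psi_T(\mathcal K)\ge\tfrac12\min\{sT,(kT)^{2/3}\}.$$

### 6.1 Reciprocal Systems

Let $p=m$, and let $J$ be a known symmetric orthogonal matrix. Let $\mathcal K_J$ consist of all $\Delta=[\Delta_1\ \cdots\ \Delta_L]$ with $\|\Delta\|\le1$ and $\Delta_i^\top=J\Delta_iJ$ for every $i$.

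This is the reciprocity relation of network theory [20]. It holds with $J=I$ when $A=A^\top$ and $C=B^\top$, as for diffusion on an unknown undirected graph with collocated sensors and actuators. It also holds for shift-invariant arrays of scalar units on a ring or torus, with $J$ the spatial reflection.

**Corollary 1.** For $\mathcal K_J$ there is a library with which Algorithm 2 satisfies, with probability at least $1-\delta$,
$$\mathtt{rgt}_T\lesssim L^{13/6}D^{2/3}T^{2/3}\log(e/\delta).$$
Moreover, $R^*_T(\mathcal K_J)\asymp T^{2/3}$.

Here the probe plays $\pm Jg_{t_k}/\sqrt L$ for $L$ steps. It feeds the cost gradient back into the plant.

Identification cannot match this. A certainty-equivalent controller treats a model $\hat G$ as true and tries to have small regret on it. Let $\widehat{\mathtt{rgt}}_T$ denote that regret, namely Definition 2.1 evaluated with the plant $\hat G$ and the disturbance $y_t-\hat G\mathbf u_t$.

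**Theorem 3.** Let $m\ge40$, and consider the plants $y_t=Gu_{t-1}$ with $G=G^\top$ and $\|G\|\le1$. Take any randomized procedure that observes exact responses to at most $m/4$ adaptively chosen inputs and returns a model $\hat G$. Then there are such a plant and an admissible time-invariant cost for which $\mathbb E\|\hat G-G\|^2\ge1/40$ and every subsequent controller satisfies
$$\mathbb E\,\mathtt{rgt}_T+\mathbb E\,\widehat{\mathtt{rgt}}_T\ge(T-1)/320 .$$

Suppose $m\ge4T$. Then even $T$ free and clean samples do not identify the plant, and a controller with sublinear regret on the resulting model has linear true regret. On the same class, Algorithm 2 has regret $\mathcal O(D^{2/3}T^{2/3})$, with no prior samples and under adversarial disturbances.

### 6.2 Sparse Networks

**Corollary 2.** Let $\mathcal K$ consist of all matrices of norm at most one that are supported on a known pattern. Let $k\ge1$ be the largest number of permitted entries in a row. Then
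$$R_T^*(\mathcal K)\asymp\min\{T,(kT)^{2/3}\}.$$

The full pattern has $k=mL$, which gives the rate $\min\{T,(mT)^{2/3}\}$ for unstructured plants. So the number of parameters does not determine the regret. For $L=1$, a single-output plant has $m$ parameters and costs a factor $m^{2/3}$. A symmetric plant has $m(m+1)/2$ parameters and costs no such factor.

### 6.3 The Value of a Recorded Trajectory

Let the columns of $H$ be the input windows of a recorded trajectory. Up to the order of its rows, $H$ is the block Hankel matrix of depth $L$. Suppose the record determines the response to these inputs within $\varepsilon$, so that $\|\Delta H\|\le\varepsilon$. Up to a factor $\sqrt2$, this bound and $\|\Delta\|\le1$ describe the set

$$\mathcal K_S=\{\Theta S:\|\Theta\|\le1\},\qquad S=(I+HH^\top/\varepsilon^2)^{-1/2}.$$

For a clean record, $S$ is the limit as $\varepsilon\to0$, which is the projection onto $\ker H^\top$.

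**Corollary 3.** Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $S$, and put $s_{d+1}=0$. Then
$$R^*_T(\mathcal K_S)\asymp\sqrt T+\min_{0\le k\le d}\big\{(kT)^{2/3}+Ts_{k+1}\big\}.$$

A clean, persistently exciting record has $S=0$ and gives $\sqrt T$. An empty record has $S=I$ and gives $\min\{T,(dT)^{2/3}\}$. These are the two regimes of [1]. A clean record of corank $k\ge1$ gives $\min\{T,(kT)^{2/3}\}$.

## 7 Conclusions

An adversarial online controller needs the transpose of the plant applied to the gradients it encounters. The cost of simulating that transpose determines the minimax regret at and above the level $T^{2/3}$. For reciprocal plants this cost is independent of dimension, although the cost of identification is not.

The results assume a stable plant and disturbances that do not react to the learner's randomness. The lower bound uses the input limit and a cost on input changes. We have not determined the sharp dependence on $L$ and $D$, or the minimax regret of a general uncertainty set with $\Psi_T\ll T^{2/3}$.

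## Appendix A: Technical Lemmas

**Lemma A.1** (gradient descent). If $K_1=0$ and $K_{k+1}=K_k-\eta\nabla_k$, then for every $K$,
$$\sum_k\langle\nabla_k,K_k-K\rangle\le\frac{\|K\|_F^2}{2\eta}+\frac\eta2\sum_k\|\nabla_k\|_F^2 .$$

This follows by expanding $\|K_{k+1}-K\|_F^2$ and summing over $k$.

**Lemma A.2** ([21, Theorem 3.4], in Bernstein form). Let $(\mathcal F_k)$ be a filtration, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Let $Y_k$ be $\mathcal F_{k+1}$-measurable vectors in a Euclidean space, with $\|Y_k\|\le1$ and $\sum_k\mathbb E_k\|Y_k\|^2\le1$. Then
$$\mathbb P\Big(\Big\|\sum_k(Y_k-\mathbb E_kY_k)\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2+4x/3}\Big).$$

**Lemma A.3** (Gaussian bounds).

(a) A centered Gaussian vector with $\mathbb E\|X\|^2=s^2$ satisfies
$$\mathbb E\|X\|\ge\tfrac34s,\qquad\mathbb E\|X\|^4\le3s^4,\qquad\mathbb P(\|X\|>x)\le\sqrt2\,e^{-x^2/(4s^2)}.$$

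(b) [22] Let $X$ be a centered Gaussian matrix with at most $\ell$ rows and columns. If $\mathbb EXX^\top\preceq I$ and $\mathbb EX^\top X\preceq I$, then $\mathbb P(\|X\|>x)\le2\ell e^{-x^2/2}$.

(c) [23] An $m\times m$ matrix of independent standard normal entries satisfies $\mathbb P(\|X\|>3\sqrt m)\le e^{-m/2}$.

For (a), write $\|X\|^2/s^2$ as a convex combination of squared standard normal variables. Then apply Jensen's inequality to $\sqrt x$, $x^2$ and $e^{x/4}$.

**Lemma A.4** ([24]). Let $\mathcal X$ be compact and convex, and let $\mathcal Y$ be convex. If $f(x,y)$ is continuous, concave in $x$ and convex in $y$, then $\max_x\inf_yf=\inf_y\max_xf$.

## Appendix B: Proofs for Section 3

**Proof of Lemma 3.1.** Since $\|G\|\le2$, equation (1) gives $\|y_t\|\le4\sqrt L$. Hence $\|z_t\|^2\le1+17L^2\le25L^2$.

Write $M=[M_r\ M_0\ \cdots\ M_{L-1}]$, and define $K^M$ by
$$K^Mz_t=M_rr_t+\sum_{i=0}^{L-1}M_i(y_{t-i}-G\mathbf u_{t-i}).$$
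Then $\|K^M\|_F^2\le(1+\|G\|^2)D^2\le5D^2$. By (1), $K^Mz_t-u_t^M=\sum_iM_i\zeta_{t-i}$, which has norm at most $D\sqrt L/T$. ∎

**Proof of Lemma 3.2.** We have $\|\gamma_t\|\le\|h_t\|+2\|g_t\|\le3$ and $\|\bar u_t-\bar u^M_t\|^2\le4(L+1)\le8L$. By (1), $y_t-y_t^M$ differs from $G(\mathbf u_t-\mathbf u^M_t)$ by at most $2/T$. In particular $\|y_t-y_t^M\|\le5\sqrt L$. The Lipschitz property now gives the first bound on $\varrho_t^M$, and the subgradient inequality gives the second. ∎

**Proof of Lemma 3.3.** Put $\tilde\psi_i=\psi_i+\|\psi_i\|\nu(\tilde u_{t-i})$. Then
$$\sum_i\|\tilde\psi_i\|\le2\sqrt{L+1}\,\|\psi\|\le3\sqrt L\,\|\psi\|,$$
and the bound on $\nabla_t(\psi)$ follows from $\|z_t\|\le5L$.

If $\|u\|\le1$, then $\langle\nu(x),x-u\rangle\ge\|x-\operatorname{sat}(x)\|$ for every $x$. Therefore
$$\langle\psi_i,u_{t-i}-u^M_{t-i}\rangle\le\langle\tilde\psi_i,\tilde u_{t-i}-u_{t-i}^M\rangle .$$
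Now write
$$\tilde u_{t-i}-u^M_{t-i}=(K-K^M)z_{t-i}+(K_{(i)}-K)z_{t-i}+(K^Mz_{t-i}-u^M_{t-i}).$$
The last two terms have norms at most $5L\mu$ and $D\sqrt L/T$. Summing over $i$ proves the lemma. ∎

**Proof of Theorem 1.** The vector $\psi=h_t+(0,G^{0\top}g_t)$ satisfies $\|\psi\|\le2$ and $\|\psi-\gamma_t\|\le\|\Delta\|$. Each update moves $K_t$ by at most $30\eta L^{3/2}$, so Lemma 3.3 applies with $K=K_t$ and $\mu=30\eta L^{5/2}$. Lemmas 3.2 and A.1 then give
$$\sum_t\varrho_t^M\lesssim D^2/\eta+\eta L^4T+LD+\sqrt L\,T\|\Delta\|.$$
Substituting $\eta$ proves the upper bound.

For the lower bound, take $\Delta=0$, $\mathbf w_t=0$, $r_t=e_1$ and $c_t=\sigma_t\langle e_1,u_t\rangle$, with independent uniform signs. Every learner has expected cost zero. The constant inputs $\pm e_1$ are reference policies, so the expected regret is at least $\mathbb E|\sum_t\sigma_t|$. By Khintchine's inequality this is at least $\sqrt{T/2}$. ∎

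## Appendix C: Proofs for Sections 4.1 and 5.1

**Proof of Lemma 4.1.** Orthogonality gives $\|a\|\le1$. Moreover,
$$X-\sum_jF_j\Delta a_j=\sum_j\sigma_jF_j\omega+\sum_{i<j}\sigma_i\sigma_j(F_i\Delta a_j+F_j\Delta a_i).$$
The variables $\sigma_j$ and $\sigma_i\sigma_j$ are centered and orthonormal. So the right side has mean zero and second moment at most
$$\sum_j\|F_j\omega\|^2+2\sum_i\sum_j\|F_j\Delta a_i\|^2\le v(P)\Big(4+2\sum_i\|\Delta a_i\|^2\Big)\le6v(P).\qquad∎$$

**Proof of Lemma 5.1.** Let $N\le n$ be the number of complete epochs, and let $\mathcal I_k$ be the scored steps of epoch $k$. If the last epoch ends at time $T$, set $\mathbf w_{T+1}=0$ to define its update. Let $\mathcal F_k$ be the history just before Step 2 of epoch $k$, and let $\mathcal F_{N+1}$ be the whole history. Define
$$X_k^M=\langle\psi_k,\bar u_{t_k}-\bar u_{t_k}^M\rangle .$$

*Step 1: conditional moments.* In Step 3 of the algorithm, $y-G^0a=\Delta a+\omega$, where $\omega$ is the sum of the tail and the disturbance in (1). The tail involves only inputs played before the probe. Hence $\omega$ is $\mathcal F_k$-measurable, and $\|\omega\|\le2$.

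By Lemma 4.1, given $\mathcal F_k$ and $t_k$, the mean of $\hat\gamma_k$ lies within $b$ of $\gamma_{t_k}$. Also,
$$\mathbb E_k\|\psi_k\|^2\le\mathbb E_k\|\hat\gamma_k\|^2\le(3+b)^2+6v\le\tau^2/n. \tag{4}$$
Since $\|\psi_k-\hat\gamma_k\|\le\|\hat\gamma_k\|^2/\tau$, we get $\mathbb E_k\|\psi_k-\hat\gamma_k\|\le\tau/n$. Therefore
$$\frac1{T_0}\sum_{t\in\mathcal I_k}\langle\gamma_t,\bar u_t-\bar u_t^M\rangle\le\mathbb E_kX_k^M+3\sqrt L\,(b+\tau/n). \tag{5}$$
Here $\mathbb E_k$ is a finite average over $t_k$ and the signs, so (5) holds for all $M$ at once.

*Step 2: concentration.* We can write $X_k^M=\langle Z_k,(1,-M)\rangle$, where
$$Z_k=\Big(\langle\psi_k,\bar u_{t_k}\rangle,\ \sum_{i=0}^L\psi_{k,i}\,\phi_{t_k-i}^\top\Big).$$
Since $\|\bar u_t\|^2\le L+1$ and $\|\phi_t\|^2\le L+1$, the Euclidean norm of $Z_k$ is at most $3L\|\psi_k\|$. By (4) and $\|\psi_k\|\le\tau$, Lemma A.2 applies both to $Z_k/(3L\tau)$ and to $\|\psi_k\|^2/\tau^2$. So with probability at least $1-\delta$,
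$$\sum_k\|\psi_k\|^2\lesssim\tau^2\log(e/\delta),\qquad \sup_{M\in\mathbb M}\sum_k(\mathbb E_kX_k^M-X_k^M)\lesssim DL\tau\log(e/\delta). \tag{6}$$

*Step 3: gradient descent.* Every input in $\bar u_{t_k}$ was generated by $K_k$, so Lemma 3.3 applies with $\mu=0$. On the event (6), Lemma A.1 gives
$$\sum_kX_k^M\lesssim\frac{D^2}\eta+\eta L^3\sum_k\|\psi_k\|^2+\frac{LD\tau N}T\lesssim DL^{3/2}\tau\log(e/\delta). \tag{7}$$

Multiply (5) by $T_0$, sum over $k$, and insert (6) and (7). This yields
$$\sum_{t\in\mathcal I}\langle\gamma_t,\bar u_t-\bar u_t^M\rangle\lesssim\sqrt L\,bT+L^{3/2}DT_0\tau\log(e/\delta).$$
Finally, $T_0\le2T/n$ implies $DT_0\tau\le8DT\sqrt{(1+v)/n}=8n$. ∎

## Appendix D: Proofs for Section 5.2

### D.1 Proof of Lemma 5.2

Since $2n<\Psi_T(\mathcal K)$, there is a unit vector $g$ at which every probe has $b(P,g)>n/T$ or $v(P)>n^3/T^2$. Thus
$$b(P,g)^2+v(P)/n\ge(n/T)^2\quad\text{for every probe }P. \tag{8}$$

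*Step 1: posterior covariances.* Regard $p\times d$ matrices as vectors, and let $\Gamma$ be the linear map $\Delta\mapsto\Delta^\top g$. Suppose $\Delta\sim\mathcal N(0,\Pi)$ is observed through $\Delta q_t+\xi_t$, with independent $\xi_t\sim\mathcal N(0,\Omega)$. The posterior is Gaussian with covariance
$$\Pi[W]=\Pi^{1/2}\big(I+\Pi^{1/2}\mathcal J_W\Pi^{1/2}\big)^{-1}\Pi^{1/2}, \tag{9}$$
where $W=\sum_tq_tq_t^\top$ and $\mathcal J_W$ is the positive semidefinite operator $\Delta\mapsto\Omega^{-1}\Delta W$.

Formula (9) also holds for adaptively chosen $q_t$, because given the seed the likelihood is the same product of Gaussian densities. We have $\Pi[W]\preceq\Pi$, and conditioning twice gives $\Pi[W][W']=\Pi[W+W']$.

*Step 2: duality.* Let $\mathcal P$ be the convex hull of $\{\Delta\otimes\Delta:\Delta\in\mathcal K\}$, and put
$$\mathcal Q=\{\Omega\succeq I/p:\operatorname{tr}\Omega\le2\},\qquad\mathcal U=\{U\succeq0:\operatorname{tr}U\le1\}.$$
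These sets are compact and convex. Define
$$f(U;\Pi,\Omega)=\operatorname{tr}\big(\Gamma\,\Pi[nU]\,\Gamma^\top\big).$$
By (9), $f$ is continuous. It is convex in $U$ because matrix inversion is operator convex.

Fix $U\in\mathcal U$, and write $U=\sum_{j=1}^da_ja_j^\top$ with orthogonal $a_j$. Then $f$ is the least mean square error in estimating $\Delta^\top g$ from the observations $\Delta a_j+\xi_j/\sqrt n$. The optimal estimator is linear, so
$$f(U;\Pi,\Omega)=\min_{F_1,\dots,F_d}\Big\{\mathbb E_{\Delta\sim\mathcal N(0,\Pi)}\Big\|\sum_jF_j\Delta a_j-\Delta^\top g\Big\|^2+\frac1n\operatorname{tr}\Big(\Omega\sum_jF_j^\top F_j\Big)\Big\}.$$
The expression in braces is linear in $(\Pi,\Omega)$ and convex in $(F_j)$. In particular, $f$ is concave in $(\Pi,\Omega)$.

For the probe $P=(a_j,F_j)$, the maximum of the first term over $\mathcal P$ is $b(P,g)^2$. The maximum of the second over $\mathcal Q$ is at least $v(P)/n$: take $\Omega=I/p+xx^\top$, with $x$ a top unit eigenvector of $\sum_jF_j^\top F_j$. By (8) and Lemma A.4,
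$$\max_{\Pi,\Omega}f(U;\Pi,\Omega)\ge(n/T)^2\quad\text{for every }U\in\mathcal U.$$
A second application of Lemma A.4 gives $\Pi_0\in\mathcal P$ and $\Omega\in\mathcal Q$ with
$$\beta^2:=\min_{U\in\mathcal U}f(U;\Pi_0,\Omega)\ge(n/T)^2 .$$

*Step 3: the prior.* Let $U_0$ attain this minimum, and take $\Delta'\sim\mathcal N(0,\Pi_0[nU_0])$. Then $\mathbb E\|\Delta'^\top g\|^2=\beta^2$. The covariance of $\Delta'$ is dominated by $\Pi_0$, which is the second moment of a distribution on $\mathcal K$. Hence $\Delta'\in\mathcal V$, property (i) holds, and $\beta\le1$. This also proves (ii).

For (iii), let $W=\sum_tq_tq_t^\top$ and $\alpha=1+\operatorname{tr}W/n$. Then $nU_0+W=\alpha nU$ for some $U\in\mathcal U$. Since $\alpha\ge1$, formula (9) gives
$$\Pi_0[nU_0+W]\succeq\alpha^{-1}\Pi_0[nU].$$
The trace of the posterior covariance of $\Delta'^\top g$ is therefore at least $\beta^2/\alpha\ge\beta^2(1-\operatorname{tr}W/n)$. The law of total variance proves (iii). ∎

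### D.2 Proof of Lemma 5.3

Fix a learner with worst-case expected regret $R$. Let it play zero on histories that no admissible instance produces. Take $g,\Omega,\Delta',\beta$ from Lemma 5.2, and put
$$\Lambda=\log_2(2\ell T),\qquad\kappa=\frac1{6\Lambda},\qquad\Delta=\kappa\Delta',\qquad\theta=\Delta^\top g .$$

*Step 1: the instance.* Let $G=G^0+\Delta$, and let $G_i=0$ for $i>L$. Write each time as $t=(k-1)L+i$ with $1\le i\le L$. Let $2^{j(t)}$ be the largest power of two dividing $k$. With independent $\xi_t\sim\mathcal N(0,\Omega)$, set
$$\pi(t)=t-2^{j(t)}L,\qquad\mathbf w_t=\mathbf w_{\pi(t)}+\kappa\xi_t,\qquad r_t=e_i .$$
Let $\mathcal T=\{kL+1:1\le k\le(T-1)/L\}$, so that $|\mathcal T|\ge T/(2L)$. The costs are
$$4c_t=\|u_t-u_{t-L}\|+\mathbf 1_{t\in\mathcal T}\Big(\langle g,y_t-G^0\mathbf u_t\rangle+(\|\mathbf u_t\|-1)_+\Big).$$
They are deterministic and convex, with Lipschitz constant at most $(2\sqrt2+1)/4<1$.

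Let $\mathcal G$ be the event that $\Delta\in\mathcal K$ and $\|\mathbf w_t\|\le1$ for all $t\le T$. On $\mathcal G$ the instance is admissible. Passing from $t$ to $\pi(t)$ clears one binary digit of $k$, so $\mathbf w_t$ is a sum of at most $\Lambda$ increments. Thus $\mathbb E\|\mathbf w_t\|^2\le2\Lambda\kappa^2=1/(18\Lambda)$. By Lemma A.3(a,b),
$$\mathbb P(\mathcal G^c)\le2\ell e^{-18\Lambda^2}+\sqrt2\,Te^{-9\Lambda/2}\le T^{-2}. \tag{10}$$

*Step 2: information requires movement.* Put $q_t=\mathbf u_t-\mathbf u_{\pi(t)}$, which is determined before time $t$. Then
$$(y_t-G^0\mathbf u_t)-(y_{\pi(t)}-G^0\mathbf u_{\pi(t)})=\kappa(\Delta'q_t+\xi_t).$$
By induction, given the learner's seed, these differences and the outputs determine each other. So the learner performs an experiment of the kind in Lemma 5.2(iii).

Let $V=\sum_{t=1}^T\|u_t-u_{t-L}\|$ and $I(t)=\{t,t-L,\dots,\pi(t)+L\}$. Distinct times $t$ with the same $j(t)$ have disjoint sets $I(t)$. Hence each time belongs to at most $\Lambda$ of these sets. Two inputs differ by at most $2$, so
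$$\sum_t\|q_t\|^2\le2\sum_{l=1}^L\sum_t\|u_{t-l}-u_{\pi(t)-l}\|\le2\sum_{l=1}^L\sum_t\sum_{s\in I(t)}\|u_{s-l}-u_{s-l-L}\|\le2L\Lambda V. \tag{11}$$

*Step 3: the regret.* Consider the $L$-periodic input whose window at the times in $\mathcal T$ is $-\theta/\|\theta\|$. It is a linear function of $r_t$ with Frobenius norm one, so it is a reference policy. Its movement is at most $\sqrt L$, all incurred in the first period.

On $\mathcal G$ we have $\|\theta\|\le1$, which implies
$$\langle\theta,\mathbf u_t\rangle+(\|\mathbf u_t\|-1)_+\ge\langle\theta,\operatorname{sat}(\mathbf u_t)\rangle.$$
The disturbance cancels from the regret. Therefore, on $\mathcal G$,
$$4\,\mathtt{rgt}_T\ge Z-\sqrt L,\qquad Z:=V+\sum_{t\in\mathcal T}\big(\|\theta\|+\langle\theta,\operatorname{sat}(\mathbf u_t)\rangle\big).$$
Note that $V\le Z\le2T(1+\|\theta\|)$ always.

If $\mathbb EV\ge n/(8L\Lambda)$, then $\mathbb EZ\ge n/(8L\Lambda)$. Otherwise (11) and Lemma 5.2(iii) give
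$$\mathbb E\langle\theta,\operatorname{sat}(\mathbf u_t)\rangle\ge-\mathbb E\big\|\mathbb E[\theta\mid\mathcal D]\big\|\ge-\kappa\beta/2 .$$
Lemma A.3(a) gives $\mathbb E\|\theta\|\ge3\kappa\beta/4$, so $\mathbb EZ\ge|\mathcal T|\kappa\beta/4$. Since $\beta\ge n/T$, in both cases
$$\mathbb EZ\ge\frac n{48L\Lambda}.$$

By (10) and the Cauchy–Schwarz inequality, $\mathbb E[Z\mathbf 1_{\mathcal G^c}]\le4$. Theorem 1 gives $R\ge\sqrt{T/2}\ge\sqrt L\ge1$. The instance is independent of the learner's seed, so
$$4R\ge4\,\mathbb E[\mathtt{rgt}_T\mathbf 1_{\mathcal G}]\ge\frac n{48L\Lambda}-4-\sqrt L\ge\frac n{48L\Lambda}-5R .$$
Thus $R\ge n/(432L\Lambda)$. ∎

## Appendix E: Proofs for Section 6

**Proof of Lemma 6.1.** Suppose $b(P,g)<s/2$. Take $\Delta=s\,gf_i^\top$ in the definition of the bias, and pair the error with $f_i$. This gives
$$\sum_j\langle f_i,F_jg\rangle\langle f_i,a_j\rangle\ge\tfrac12.$$
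Summing over $i$ and applying the Cauchy–Schwarz inequality twice,
$$k/2\le\sum_j\|F_jg\|\,\|a_j\|\le\sqrt{v(P)}.$$
The bound on $\Psi_T$ follows from (2). ∎

**Proof of Corollary 1.** Let $E_i:\mathbb R^m\to\mathbb R^d$ be the inclusion of the $i$-th block. For $i\le L$, take
$$a_i=E_iJg/\sqrt L,\qquad F_i=\sqrt L\,E_iJ.$$
Then $\sum_iF_i\Delta a_i=\sum_iE_iJ\Delta_iJg=\Delta^\top g$ and $\sum_iF_i^\top F_i=L^2I$. This is a $(0,L^2)$-library, and Theorem 2(a) gives the upper bound.

If $g$ is a unit eigenvector of $J$, then $g(E_1g)^\top\in\mathcal K_J$. Lemma 6.1 and Theorem 2(b) give the lower bound. ∎

**Proof of Theorem 3.** Let $X$ have independent standard normal entries, and put $G=(X+X^\top)/(6\sqrt m)$. Then $3\sqrt m\,G$ is a standard Gaussian vector in the space of symmetric matrices. Extend the procedure arbitrarily to plants of norm greater than one.

Each response reveals at most $m$ linear functionals of $G$. So the posterior covariance of $G$ is $1/(9m)$ times an orthogonal projection of rank at least
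$$m(m+1)/2-m^2/4\ge m^2/4.$$
Every estimate of $G$ therefore has mean square Frobenius error at least $m/36$. Apply this to the estimate with columns $\operatorname{sat}(\hat G^\top e_i)$. For some $g=e_i$, the vectors $\theta=Gg$ and $\hat\theta=\operatorname{sat}(\hat G^\top g)$ satisfy $\mathbb E\|\theta-\hat\theta\|^2\ge1/36$.

We have $\mathbb E\|\theta\|^2\le1/9$. By Lemma A.3(a,c) and the Cauchy–Schwarz inequality, the event $\|G\|>1$ contributes at most $4e^{-m/4}<1/36-1/40$ to this mean square error. Hence some fixed symmetric $G$ with $\|G\|\le1$ satisfies
$$\mathbb E\|\theta-\hat\theta\|^2\ge1/40.$$
Since $\|\theta-\hat\theta\|\le\|\hat G-G\|$, the first claim follows.

Now take $\mathbf w_t=0$, $r_t=e_1$ and
$$c_t=\tfrac12\langle g,y_t\rangle+\tfrac14\|u_{t-1}\|^2,$$
with the quadratic continued linearly in $\|u_{t-1}\|$ outside the unit ball. The best constant input is $-\theta$ for the true plant and $-\hat\theta$ for the model. By strong convexity on the unit ball,
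$$\mathtt{rgt}_T+\widehat{\mathtt{rgt}}_T\ge\frac14\sum_{t=1}^{T-1}\big(\|u_t+\theta\|^2+\|u_t+\hat\theta\|^2\big)\ge\frac{T-1}8\|\theta-\hat\theta\|^2 .$$
Taking expectations proves the second claim. ∎

**Proof of Corollary 2.** Let $Q_j$ be the coordinate projection onto the rows permitted in column $j$, so that $\sum_jQ_j\preceq kI$. For each $j$ with $Q_jg\ne0$, take
$$a_j=\frac{\|Q_jg\|}{\sqrt k}\,e_j,\qquad F_j=\frac{\sqrt k}{\|Q_jg\|}\,e_j(Q_jg)^\top .$$
Then $\sum_j\|a_j\|^2\le1$ and $\sum_jF_j\Delta a_j=\Delta^\top g$. Also $\sum_jF_j^\top F_j\preceq k\sum_jQ_j\preceq k^2I$. Theorem 2(a) and the bound $\mathtt{rgt}_T\le6\sqrt L\,T$ give the upper bound.

For the lower bound, choose a row $i$ with $k$ permitted entries. Apply Lemma 6.1 to the corresponding matrices $e_ie_j^\top$, and then Theorem 2(b). ∎

**Proof of Corollary 3.** The set $\mathcal K_S$ is an uncertainty set: $\mathcal V$ consists of the matrices that vanish on $\ker S$, and $\mathcal L(\Delta)=\Delta S^\dagger$. Let $f_j$ be orthonormal eigenvectors of $S$ for the eigenvalues $s_j$.

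For $k=0$ the upper bound is Theorem 1. For $k\ge1$, take $a_j=f_j/\sqrt k$ and $F_j=\sqrt k\,f_jg^\top$ for $j\le k$. Then $\sum_jF_j\Delta a_j$ is the projection of $\Delta^\top g=S\Theta^\top g$ onto the span of $f_1,\dots,f_k$. This is an $(s_{k+1},k^2)$-library, and Theorem 2(a) applies.

Conversely, fix a unit vector $g$ and a probe $P$, and write $b=b(P,g)$. Let $k$ be the number of eigenvalues greater than $2b$, so that $b\ge s_{k+1}/2$. If $k\ge1$, then $s_kgf_j^\top\in\mathcal K_S$ for $j\le k$, and Lemma 6.1 gives $v(P)\ge k^2/4$. Hence
$$\Psi_T(\mathcal K_S)\ge\tfrac12\min_{0\le k\le d}\big\{(kT)^{2/3}+Ts_{k+1}\big\}.$$
Theorem 2(b) and the lower bound in Theorem 1 complete the proof. ∎
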